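# Time Sharing Is Unavoidable: A Tight Efficiency Bound for Strategy-Proof, Bottleneck-Fair Per-Server Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-Server Dominant-Share Fairness (PS-DSF) allocates heterogeneous servers with $M$ resource types in a distributed manner. It is strategy-proof when servers are time-shared, but time sharing can cost every user a factor $M$. We show that no rule of the same kind does better. In a *per-server rule*, each server judges its allocation only from its own capacities and from the demands, weights and total task counts of its eligible users. Every cluster must have a fixed point, that is, an allocation which all servers accept. We prove that time-sharing PS-DSF is the only per-server rule that is bottleneck fair and strategy-proof at all of its fixed points, even when servers are divisible. The optimal Pareto loss in this class is therefore exactly $M$. Exact strategy proofness is essential: for every $q\ge5$, we give an envy-free, bottleneck-fair per-server rule with sharing incentive and Pareto loss at most $M^{1-1/q}$, under which lying gains a factor of at most $q^{2/q}$.

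## I. Introduction

A data-center can often run a CPU-intensive workload beside a memory-intensive one at little cost to either. Dominant Resource Fairness (DRF) [3] does this on a single resource pool while remaining fair, Pareto optimal and strategy-proof. These properties are harder to combine when servers differ and users have placement constraints.

For that setting, Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao introduced PS-DSF [1]. It is bottleneck fair, and a server can apply it knowing nothing about the rest of the cluster except how many tasks its users run. It has two versions. With *resource division multiplexing* (RDM), users run side by side, but strategy proofness fails. With *time division multiplexing* (TDM), strategy proofness holds, but users take turns even if they need different resources. We ask how much of this lost capacity a better rule could recover.

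**Our Contributions:** We show that none of it can be recovered. Consider any rule that is defined for all clusters and gives each server only the information it has under PS-DSF. If the rule is bottleneck fair and strategy-proof whichever fixed point the servers reach, then it is exactly PS-DSF with TDM (Theorem 1). Its Pareto loss is therefore $M$, attained on a single server (Corollary 1). We do not assume continuity, symmetry, envy freeness or sharing incentive, and the result holds even with equal weights and strictly positive demands.

We then construct fair per-server rules whose loss is polynomially smaller than $M$ and whose gain from lying is a factor arbitrarily close to 1 (Theorem 2).

Section II gives the model and discusses earlier work. Section III presents the lower bound, Section IV the new rules, and Section V concludes. The proofs of the theorems are in the appendix.

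## II. Background and Model

There are $M\ge2$ resource types. Server $i$ has a capacity vector $\mathbf c_i\ge0$. User $n$ has a weight $\phi_n>0$, a nonzero per-task demand $\mathbf d_n\ge0$, and placement indicators $\delta_{n,i}\in\{0,1\}$. Alone on server $i$, it can run
$$\gamma_{n,i}=\delta_{n,i}\min_{r:\,d_{n,r}>0}c_{i,r}/d_{n,r}$$
tasks. A resource attaining this minimum is *dominant* for $n$ at $i$. The *eligible* users of $i$ are $\mathcal N_i=\{n:\gamma_{n,i}>0\}$. We ignore users and servers that belong to no eligible pair.

An allocation gives $x_{n,i}\ge0$ tasks to each $n\in\mathcal N_i$, and $x_n=\sum_i x_{n,i}$. Throughout, servers are divisible, so an allocation is *feasible* if $\sum_n x_{n,i}\mathbf d_n\le\mathbf c_i$ for all $i$. We use the following properties.

- *Bottleneck fairness (BF):* if one resource $r$ is dominant for every user at every eligible server, then the amounts $x_nd_{n,r}/\phi_n$ are max-min fair.
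- *Sharing incentive (SI):* $x_n\ge(\phi_n/\Phi)\sum_i\gamma_{n,i}$, where $\Phi=\sum_m\phi_m$.
- *Envy freeness (EF):* with the resources that $m$ holds on servers eligible for $n$, user $n$ could run at most $x_n\phi_m/\phi_n$ tasks.
- *Strategy proofness (SP):* if user $p$ reports a demand $\mathbf d'_p$ and any placement indicators, and the allocation becomes $x'$, then $U_p\le x_p$. Here, with $\mathcal N_i$ denoting the true eligible sets,
$$U_p=\Big(\sum_{i:\,p\in\mathcal N_i}x'_{p,i}\Big)\min_{r:\,d_{p,r}>0}\frac{d'_{p,r}}{d_{p,r}}.$$

The *incentive ratio* [13] is the supremum of $U_p/x_p$. The *Pareto loss* is the supremum of $\min_n y_n/x_n$ over instances, outcomes $x$ and feasible allocations $y$. It is the factor by which all users could be improved at once.

### A. Per-Server Dominant-Share Fairness

At server $i$, user $n$ has *local share* $a_{n,i}=x_{n,i}/\gamma_{n,i}$, *virtual dominant share* $s_{n,i}=x_n/\gamma_{n,i}$, and *level* $\ell_{n,i}=s_{n,i}/\phi_n$. By [1, Theorem 2], an allocation satisfies PS-DSF with TDM exactly when, at every server,
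$$\sum_{n\in\mathcal N_i}a_{n,i}=1,\qquad a_{n,i}>0\ \Rightarrow\ \ell_{n,i}=\min_{m\in\mathcal N_i}\ell_{m,i}.\tag{1}$$
Such allocations exist, since (1) is the optimality condition of an Eisenberg–Gale program [12]. They satisfy BF, SI, EF and SP [1, Theorem 3].

### B. Earlier Mechanisms and Lower Bounds

Task Share Fairness [4] is strategy-proof and Pareto optimal, but it uses a global metric and violates BF [1]. Partial Allocation [5] is strategy-proof with constant Pareto loss, but it is centralized and discards resources. The authors of PS-DSF later gave a family of per-server rules satisfying BF, SI and EF [2]. This family includes proportional fairness, which is Pareto optimal, but that work sets strategy proofness aside.

On a single pool, Bei, Li and Luo [6] and Lou and Luo [7] prove factor-$M$ lower bounds for strategy-proof mechanisms with sharing incentive, the latter for all $M\ge3$. Their bounds concern the sum of utilities. They imply no Pareto loss, since DRF is Pareto optimal in their setting.

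Our notion of locality is related to consistency in bipartite rationing of one commodity [8], [9]. The competitive rule for additive utilities has been characterized using efficiency as an axiom [10]. In that model the time-sharing constraint is given, whereas here it is the conclusion. The idea that an agent can profit by giving something up is familiar from exchange economies [11].

## III. Per-Server Rules Must Time-Share

**Definition 1.** The *state* of server $i$ consists of $\mathbf c_i$ and the data $(\phi_n,\mathbf d_n,x_{n,i},x_n)$ for $n\in\mathcal N_i$, where the local allocation is feasible and $x_n\ge x_{n,i}$. A *per-server rule* specifies which states are *accepted*. A *fixed point* is an allocation accepted by every server. We require every finite instance to have a fixed point.

Acceptance may depend on the state in any way, including on the names of the server and its users. The state is the information used by the server procedure of [1, Section III-D], and the accepted states are those in which the procedure makes no update.

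Asynchronous servers do not control which fixed point they reach. We therefore say that a rule has a property if it holds at *all* fixed points. In particular, SP compares any fixed point of the true instance with any fixed point under any report, including the true report. Thus SP implies that the totals $x_n$ are unique. Including the true report adds no strength, because comparing the reports $\mathbf d_p$ and $2\mathbf d_p$ in both directions already gives this uniqueness.

### A. An Example

Consider three equally weighted users with demands $\mathbf d_0=[2,2,1]$, $\mathbf d_1=[3,0,1]$ and $\mathbf d_2=[0,3,1]$. Let $\mathbf c_1=[18,18,18]$ and $\mathbf c_2=[60,60,18]$. Server 2 can run any 18 tasks. Server 1 can run 9 tasks of user 0, or 6 tasks of each of users 1 and 2. Either choice can reward a lie.

PS-DSF with RDM has a fixed point that gives server 1 to user 0, and everyone runs 9 tasks. If user 0 hides server 1, the other two run side by side there. Server 2 then equalizes the totals, and user 0 runs 10 tasks.

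Now make user 2 ineligible for server 2, and give it a private server that runs 12 tasks. Proportional fairness gives server 1 to users 1 and 2, with totals $(12,12,18)$. If user 1 hides server 1, that server has a bottleneck and goes entirely to user 0. The totals become $(13.5,13.5,12)$, so user 1 gains.

### B. The Lower Bound

In both cases a third party gains and repays the liar through a bottleneck server. Our proof attaches such repayment channels to an arbitrary accepted state, without changing what its server sees.

**Theorem 1.** *A per-server rule satisfies BF and SP if and only if it accepts exactly the states satisfying (1). This remains true if instances and reports are restricted to equal weights, to strictly positive demands, or to both.*

**Corollary 1.** *Every per-server rule satisfying BF and SP has Pareto loss exactly $M$. No such rule agrees with DRF on all single-server instances.*

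For the lower bound in the corollary, take one server with unit capacities and $M$ equally weighted users. User $n$ demands 1 of resource $n$ and a small $\varepsilon>0$ of each other resource. By Theorem 1 each runs $1/M$ tasks, while DRF gives each $1/(1+(M-1)\varepsilon)$. The matching upper bound is in the appendix.

No hypothesis of Theorem 1 can be dropped. Running DRF separately on each server violates only BF, and proportional fairness violates only SP. Using DRF when there is one server, and TDM otherwise, satisfies both but is not a per-server rule.

## IV. Extension to Approximate Strategy Proofness

At server $i$, put $w_n=1/\ell_{n,i}$. For a parameter $q$, define
$$P_i=\Big\{b\ge0:\sum_{n\in\mathcal N_i} b_n\gamma_{n,i}\mathbf d_n\le\mathbf c_i\Big\},\qquad V_i=\max_{b\in P_i}\Big(\sum_n b_nw_n^q\Big)^{1/q}.\tag{2}$$

**Definition 2.** The *$q$-damped rule* accepts a state if all totals are positive and $a_{n,i}=b_n(w_n/V_i)^{q-1}$ for some maximizer $b$ in (2).

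Each server solves one packing linear program and then scales the shares down. The result is feasible, because $P_i$ contains the unit vectors and hence $V_i\ge\max_n w_n$.

**Theorem 2.** *For every $q\ge5$, the $q$-damped rule is a per-server rule satisfying BF, SI and EF. Its Pareto loss is at most $M^{1-1/q}$, and its incentive ratio is at most $q^{2/q}$.*

Since $q^{2/q}\to1$, any fixed tolerance for lying permits a loss that is polynomially smaller than $M$, for any number of users and servers.

## V. Conclusion

Among per-server rules, bottleneck fairness and strategy proofness force time sharing, at a cost of exactly $M$. The lower bound does not cover protocols that exchange further information, such as prices, or that centrally select a favorable fixed point. We also leave open the optimal loss for a given incentive ratio greater than 1.

## Appendix

### A. Notation and Auxiliary Lemmas

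Fix a per-server rule satisfying BF and SP. We study one *main server*, with eligible set $S$, and drop its index. Let $e_n=s_n-a_n$ be the *external share* of user $n$. Call a state *time-shared* if it satisfies (1). For each $e\ge0$ there is exactly one such state. It has $s_n=T_n(e)$, where
$$T_n(e)=\max\{e_n,\phi_n\nu(e)\},\qquad\sum_n(\phi_n\nu(e)-e_n)_+=1.$$
Both $\nu$ and $T$ are continuous and nondecreasing in $e$.

A user is *full* if $\gamma_n\mathbf d_n=\mathbf c$, and *partial* otherwise. By feasibility, the local shares of the full users and of any one partial user sum to at most 1. Fix a dominant resource $r_n$ for each $n\in S$.

We use two lies. A user *withdraws* by hiding the main server. It *pads* by reporting the demand $\mathbf c/\gamma_n\ge\mathbf d_n$. Padding makes the user full, preserves $\gamma_n$ and $d_{n,r_n}$, and yields one true task for each allocated task.

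An *auxiliary server on resource $r$* has enough of every other resource that $r$ is dominant for all its users, before and after padding. Except in Lemma 1, those open to $n\in S$ are built on $r_n$. A server is *worth* $g$ to $n$ if it can run $g\gamma_n$ of its tasks, and servers of worth zero are omitted. A *private* server has one eligible user. A *clone* of $n$ is a new user with the same demand and weight. Users are eligible for new servers, and new users for any server, only as stated. All constructions below preserve equal weights and positive demands.

**Lemma 1.** *If the users of a server have a common dominant resource, its state is accepted if and only if it is time-shared.*

*Proof.* First, a private server accepts full use with any total $x_n\ge\gamma_n$. To see this, add a second private server with capacity $(x_n-\gamma_n)\mathbf d_n$. This instance has a fixed point, which uses both servers fully by BF.

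Now take any state as in the lemma. Give each user a private server with capacity $e_n\gamma_n\mathbf d_n$. The resulting instance has a bottleneck. If the state is accepted, using the private servers fully extends it to a fixed point. By BF, no bottleneck capacity is idle and none can be shifted to a user of lower level, which is (1).

Conversely, this instance has some fixed point. By the direction just proved, it uses the private servers fully and puts the given server in the unique time-shared state with external shares $e$. So that state is accepted. ∎

**Lemma 2.** *For any user set $S$, numbers $\beta_m,f_m\ge0$ and integer $J\ge1$, some accepted state satisfies*
$$e_m=\beta_m+J(f_m-s_m)_+\qquad(m\in S).\tag{3}$$
*Every such state has $s_m\ge Jf_m/(J+1)$. All of them extend to fixed points of one instance, and so they have the same $s$.*

*Proof.* Give $m$ a private server worth $\beta_m$. If $f_m>0$, add a server worth $Jf_m$, shared by $m$ and $J$ clones. Suppose $m$ receives worth $y$ there. That server is time-shared exactly when each clone receives $f_m-y/J$ and $y=J(f_m-s_m)_+$. By Lemma 1, the fixed points of this instance therefore correspond to the accepted states satisfying (3). The bound follows from $s_m\ge e_m\ge J(f_m-s_m)$. ∎

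**Lemma 3 (relay).** *Let $m\ne p$ have positive levels $\ell_m,\ell_p$. Let $g>0$ and $0<\theta<1$, and let $J$ be a positive integer with $\alpha:=g/(J\ell_m\phi_p)\le1$. There is a system of new users and auxiliary servers with two allocations:*

1. *The first gives worth $g$ to $m$ and nothing to $p$. It is accepted when $m$ and $p$ have their original totals.*
2. *The second gives nothing to $m$ and worth $\theta g\ell_p/\ell_m$ to $p$. It is accepted whenever $x_m$ has been multiplied by at least $1+\alpha$, and $x_p$ by at most $1+(1-\theta)\alpha/2$.*

*Proof.* Use $J$ copies of a path $u_0=m,u_1,\dots,u_j,u_{j+1}=p$, whose inner users are new and have weight $\phi_p$. For $0\le t\le j$, server $t$ is shared by $u_t$ and $u_{t+1}$ and is built on a resource $r(t)$. We need $r(0)=r_m$, $r(j)=r_p$, and consecutive resources distinct. This is possible with $j=1$ if $r_m\ne r_p$, and with $j=2$ otherwise.

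Each inner user initially runs one task in total. Its two servers use different resources. We can therefore choose positive demands so that both users of server $t$ initially have the same value $\kappa_t$ of $x_ud_{u,r(t)}/\phi_u$. Give server $t$ capacity $\phi_p\alpha_t\kappa_t$ of resource $r(t)$, where
$$\alpha_t=\alpha\,(1-t(1-\theta)/j).$$
It can run $\alpha_t$ tasks of an inner user. Server 0 is worth $g/J$ to $m$, and server $j$ is worth $\theta g\ell_p/(J\ell_m)$ to $p$. Give each inner user $u_t$ a fully used private server that runs $1-\alpha_t$ tasks.

The first allocation gives server $t$ to $u_t$. The two levels at each shared server are equal, so Lemma 1 applies. The second gives server $t$ to $u_{t+1}$, and each inner total becomes $1+(1-\theta)\alpha/j$. Under the stated condition, the factors by which the totals change are nonincreasing along the path. Each server thus goes to a user of minimum level, and Lemma 1 applies again. ∎

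Let $\sigma$ be a state for $S$, and let $\sigma'$ be a state for $S\setminus\{p\}$. Call them *compatible* if every $m\ne p$ satisfies $e'_m=e_m$ or $(e'_m-e_m)(s'_m-s_m)<0$. Two states satisfying (3) with the same parameters are compatible.

**Lemma 4.** *If $\sigma$ and $\sigma'$ are accepted and compatible, and $s_p>0$, then*
$$G:=\sum_{m\neq p:\ e_m>e'_m}\frac{e_m-e'_m}{\ell_m}\ \le\ \frac{a_p}{\ell_p}.$$

*Proof.* Suppose instead that $\theta_0:=a_p/(G\ell_p)<1$. Give $p$ a private server worth $e_p$, and give each $m\ne p$ a private server worth $\min(e_m,e'_m)$.

If $g:=e'_m-e_m>0$, then $s'_m<s_m$. Add $J\ge g/(s_m-s'_m)$ clones of $m$, each with a private server worth $s_m-g/J$. Add one server worth $g$, shared by $m$ and these clones. By Lemma 1, this server accepts an equal split among the clones when $m$ has its total from $\sigma$. It accepts giving everything to $m$ when $m$ has its total from $\sigma'$.

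If $g:=e_m-e'_m>0$, then $s'_m>s_m$. Add a relay from $m$ to $p$, choosing its $J$ so that $1+\alpha\le s'_m/s_m$. All relays use the same $\theta$.

With the first allocations, $\sigma$ extends to a fixed point. Now let $p$ withdraw, and combine $\sigma'$ with the second allocations. The total of $p$ is multiplied by $(e_p+\theta G\ell_p)/s_p$. This factor exceeds 1 for $\theta>\theta_0$ and tends to 1 as $\theta\downarrow\theta_0$. For $\theta$ slightly above $\theta_0$, all relays accept. We obtain a fixed point at which $p$ has gained, contradicting SP. ∎

### B. Proof of Theorem 1: Necessity

We show that every accepted state $\sigma$ is time-shared. Once this holds for a user set, Lemma 2 with $f=0$ shows that all its time-shared states are accepted.

We use induction on the number $k$ of partial users and, for fixed $k$, on the number of users with $e_m=0$. The number of full users is unrestricted. If $k\le1$, there is a common dominant resource and Lemma 1 applies.

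Let $k\ge2$. Let $\lambda$ be the least level among users that are partial or have $e_m=0$. Put
$$B=\{m:\ell_m<\lambda\},\qquad H=\{m:\ell_m>\lambda\},\qquad h(\mu)=\sum_{m\in B}(\phi_m\mu-e_m)_+.$$
Every user in $B$ is full and has $e_m>0$.

**Step 1.** *We have*
$$h(\lambda)+\sum_{m:\,\ell_m=\lambda}a_m\ge1.\tag{4}$$
*In particular, $\lambda>0$.*

Suppose not. Choose $\lambda'>\lambda$, below all levels in $H$, such that $\sum_{m\notin H}(\phi_m\lambda'-e_m)<1$. Take the instance of Lemma 2 with $\beta=e$, with $f_m=s_m$ on $H$, and with $f_m=0$ elsewhere. The state $\sigma$ extends to a fixed point of it. Choose $J$ so large that the bound in Lemma 2 keeps all levels in $H$ above $\lambda'$.

Any time-shared state with $e'\ge e$ and levels above $\lambda'$ on $H$ has all its levels above $\lambda'$. Otherwise only users outside $H$ would be served, and their local shares would sum to less than 1.

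Let $p$ attain the minimum defining $\lambda$. If $p$ is partial, let it pad. By induction, the main server is time-shared at any resulting fixed point. So $p$ reaches a level above $\lambda'$, contradicting SP.

If $e_p=0$, apply Lemma 2 with $f_p$ changed to $\phi_p\lambda'$, obtaining $\sigma'$. If $e'_p>0$, then $\sigma'$ has fewer zero external shares and is time-shared by induction. Then $\ell'_p>\lambda'$, and (3) gives $e'_p=0$, a contradiction. Hence $e'_p=0$, and (3) gives $s'_p\ge\phi_p\lambda'>s_p$. But now $\sigma'$ also satisfies (3) with $f_p=0$, contradicting the uniqueness in Lemma 2.

**Step 2.** *If $0<\mu<\lambda$ and $h(\mu)<1$, then*
$$\sum_{m\in S\setminus B}\frac{a_m}{\ell_m}\le\frac{1-h(\mu)}{\mu}.\tag{5}$$

We first crowd out $S\setminus B$ with new full users, and then withdraw the new users one at a time.

Fix a weight $\phi$ occurring in $S$, a number $\lambda'\in(\mu,\lambda)$ and an integer $L>2/(\phi\mu)$. Let $Z=\{z_1,\dots,z_L\}$ be new users of the main server, with demand $\mathbf c$ and weight $\phi$. Apply Lemma 2 to $S\cup Z$ with
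$$(\beta_m,f_m)=\begin{cases}(e_m,\ \phi_m\mu J/(J+1))&m\in B,\\ (e_m,\ s_m)&m\in S\setminus B,\\ (0,\ \phi\mu)&m\in Z.\end{cases}\tag{6}$$
Call the resulting state $\bar\sigma$. For large $J$, its levels on $S\setminus B$ exceed $\lambda'$. Also, for some $\varepsilon=O(1/J)$,
$$\phi_m\mu-\bar s_m\le\varepsilon\,\bar e_m\qquad(m\in B\cup Z).\tag{7}$$
On $Z$ this follows from (3). On $B$, the left side is at most $2\phi_m\mu/J$, while $\bar e_m\ge e_m>0$. Take $J$ large enough that $(1+\varepsilon)\mu<\lambda'$.

*(a) The state $\bar\sigma$ is time-shared.* Let $p$ be a partial user. For each integer $J'\ge1$, apply Lemma 2 to $(S\cup Z)\setminus\{p\}$ with $J'$, $\beta_m=0$ and $f_m=\bar s_m+\bar e_m/J'$. The resulting state satisfies
$$e'_m=\big(\bar e_m-J'(s'_m-\bar s_m)\big)_+,$$
so it is compatible with $\bar\sigma$. It is time-shared by induction. These states are bounded, since $s'_m\le\max(f_m,1)$. Let $\sigma^*$ be a limit point as $J'\to\infty$. Then:

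- $\sigma^*$ is time-shared and $s^*\ge\bar s$;
- $e^*_m=0$ whenever $s^*_m>\bar s_m$;
- the inequality of Lemma 4 holds for the pair $(\bar\sigma,\sigma^*)$.

Let $\kappa$ be the minimum level in $\sigma^*$, and let $A=\{m:a^*_m>0\}$. Suppose $z\in Z$ has $s^*_z\ge\phi\mu$. If $s^*_z>\bar s_z$, then $a^*_z\ge\phi\mu$. Otherwise $\bar e_z=0$ by (3), and $\bar a_z\ge\phi\mu$. Since $\sum_Z(a^*_z+\bar a_z)\le2<L\phi\mu$, this cannot happen for every $z$. Therefore $\kappa<\mu$, and $A\subseteq B\cup Z$.

Put $\Gamma=\sum_A(\bar e_m-e^*_m)_+$ and $\Delta=1-\sum_A\bar a_m$. The users of $A$ are full, so $\Delta\ge\bar a_p\ge0$. Their levels in $\bar\sigma$ are below $\mu$, so the inequality of Lemma 4 gives
$$\Gamma\le\frac{\mu}{\lambda'}\,\bar a_p\le\frac{\mu}{\lambda'}\,\Delta.$$
If $m\in A$ and $s^*_m>\bar s_m$, then (7) gives $s^*_m-\bar s_m\le\varepsilon\bar e_m=\varepsilon(\bar e_m-e^*_m)$. Hence
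$$\Delta=\sum_A(a^*_m-\bar a_m)=\sum_A(s^*_m-\bar s_m)+\sum_A(\bar e_m-e^*_m)\le(1+\varepsilon)\Gamma.$$
These inequalities force $\Delta=\Gamma=0$, and so $s^*=\bar s$ on $A$. Outside $A$ we have $s^*_m=e^*_m$, which also rules out $s^*_m>\bar s_m$. Thus in $\bar\sigma$ the users of $A$ have the minimum level $\kappa$ and exhaust every resource. This proves (a).

In $\bar\sigma$, the users of $S\setminus B$ receive nothing, and those of $B$ receive at most $h(\mu)<1$. So some user of $Z$ is served, and Lemma 2 gives $\mu J/(J+1)\le\kappa<\mu$. It follows from (3) that $\bar e_m=e_m$ on $B$, and that
$$\bar e_m-e_m=\frac{J}{J+1}\,a_m\quad(m\in S\setminus B),\qquad\sum_Z\bar a_z=1-h(\kappa).\tag{8}$$

*(b) Withdrawing $Z$.* Change $f_m$ to 0 on $B$ in (6). Both $\sigma^0:=\sigma$ and $\sigma^L:=\bar\sigma$ satisfy (3) with these parameters. For $0<j<L$, Lemma 2 supplies such an accepted state $\sigma^j$ for $S\cup\{z_1,\dots,z_j\}$. Consecutive states are compatible.

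If $e^j_m>e^{j-1}_m$, then $s^j_m<f_m$ by (3). Lemma 4, applied to the withdrawal of $z_j$, therefore gives
$$\sum_{m\in S\setminus B}\frac{e^j_m-e^{j-1}_m}{\ell_m}+\sum_{t<j}\frac{e^j_{z_t}-e^{j-1}_{z_t}}{\mu}\ \le\ \frac{a^j_{z_j}}{\ell^j_{z_j}}=\phi-\frac{e^j_{z_j}}{\ell^j_{z_j}}\ \le\ \phi-\frac{e^j_{z_j}}{\mu}.$$
The last inequality holds because $e^j_{z_j}>0$ implies $\ell^j_{z_j}<\mu$. Summing over $j$ and using (8), we obtain
$$\frac{J}{J+1}\sum_{m\in S\setminus B}\frac{a_m}{\ell_m}\le\sum_Z\frac{\phi\mu-\bar s_z+\bar a_z}{\mu}\le\frac{L\phi}{J+1}+\frac{1-h(\kappa)}{\mu}.$$
Letting $J\to\infty$ proves (5).

**Step 3.** *We have $s_m=T_m(e)$ for all $m\notin B$, and $\sum_m a_m\le1$.*

If $h(\lambda)\ge1$, let $\mu$ in (5) increase to the solution $\mu_0\le\lambda$ of $h(\mu_0)=1$. This gives $a_m=0$ outside $B$, and so $\nu(e)=\mu_0$. Both claims follow, since the users of $B$ are full.

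If $h(\lambda)<1$, let $\mu\uparrow\lambda$ in (5) and compare with (4). We find that $a_m=0$ on $H$ and that (4) is an equality, so $\nu(e)=\lambda$. Both claims follow, since $a_m\le\phi_m\lambda-e_m$ on $B$.

**Step 4.** *The state $\sigma$ is time-shared.*

Otherwise, Step 3 and $\sum_m(T_m(e)-e_m)=1$ give some $m\in B$ with $s_m<T_m(e)$. Let $p$ be a partial user, so that $s_p=T_p(e)$ and $\ell_p>\ell_m>0$. Choose $g\in(0,e_m]$ with $T_m(e-g\mathbf 1_m)>s_m$, and put
$$e(\theta)=e-g\mathbf 1_m+\theta g'\mathbf 1_p,\qquad g'=g\ell_p/\ell_m>g.$$

By monotonicity, $T_p(e(0))\le s_p$. We claim that $T_p(e(1))>s_p$. This is clear if $e_p+g'>s_p$. Otherwise $s_p=\phi_p\nu(e)$ and
$$\sum_n\big(\phi_n\nu(e)-e_n(1)\big)_+\le1+g-g'<1,$$
so $\nu(e(1))>\nu(e)$, which proves the claim. Let $\theta_0<1$ be the largest $\theta\in[0,1]$ with $T_p(e(\theta))\le s_p$.

Give each user $n$ a private server worth $e_n(0)$. Add a relay from $m$ to $p$ with parameters $g$ and $\theta$, choosing $J$ so that $1+\alpha\le T_m(e(0))/s_m$. With the first allocation of the relay, $\sigma$ extends to a fixed point.

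Now let $p$ pad. By induction, the main server accepts the time-shared state with external shares $e(\theta)$. In that state, $x_m$ has been multiplied by at least $1+\alpha$. As $\theta\downarrow\theta_0$, the factor $T_p(e(\theta))/s_p$ tends to 1 from above. For $\theta$ slightly above $\theta_0$, the relay thus accepts its second allocation. This is a fixed point at which $p$ has gained, contradicting SP. ∎

### C. Proofs of Sufficiency and of Corollary 1

Sufficiency is [1, Theorem 3]. We include a short proof of SP in our form, which covers all fixed points. Put $w_{n,i}=1/\ell_{n,i}$ and $v_{n,i}=w_{n,i}a_{n,i}=\phi_nx_{n,i}/x_n$. Under TDM, put $V_i=\max_n w_{n,i}$, with $V_i=0$ if $\mathcal N_i$ is empty. Then
$$\sum_n v_{n,i}=V_i,\qquad\sum_i v_{n,i}=\phi_n,\qquad\sum_iV_i=\Phi.\tag{9}$$

Let primes refer to a fixed point under a report of $p$ with $U_p>0$. Rescale the report so that $\min_{r:\,d_{p,r}>0} d'_{p,r}/d_{p,r}=1$, which changes no resource bundle. Then $\gamma'_{p,i}\le\gamma_{p,i}$ on truly eligible servers. Write $U_n=x'_n$ for $n\ne p$.

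Suppose $p$ belongs to $W=\{n:U_n>x_n\}$, and let $I=\{i:V'_i<V_i\}$. If $n\in W\cap\mathcal N_i$ and $x'_{n,i}>0$, then $V'_i=w'_{n,i}<w_{n,i}\le V_i$, so $i\in I$. If $n\ne p$, $i\in I$ and $x_{n,i}>0$, then $w'_{n,i}\le V'_i<V_i=w_{n,i}$, so $n\in W$. Hence
$$\sum_W\phi_n<\sum_W\phi_nU_n/x_n\le\sum_IV_i\le\sum_W\phi_n,$$
a contradiction.

For Corollary 1, grouping users by a dominant resource shows that $\sum_n b_n\le M$ for all $b\in P_i$. Every feasible $y$ therefore satisfies $\sum_n\phi_ny_n/x_n\le M\sum_iV_i=M\Phi$. So the Pareto loss is at most $M$. ∎

### D. Proof of Theorem 2

Now $V_i$ is given by (2). At a fixed point $v_{n,i}=b_nw_{n,i}^q/V_i^{q-1}$, so (9) still holds.

**Existence:** As a function of $w>0$, $V_i$ is a maximum of smooth convex functions over the nonzero vertices of $P_i$. Its subgradients are exactly the vectors $a$ of Definition 2. The convex function
$$\sum_iV_i\big((\gamma_{n,i}u_n)_n\big)-\sum_n\phi_n\log u_n$$
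attains its minimum on $u>0$, because $V_i\ge\gamma_{n,i}u_n$. At the minimum, some subgradients satisfy $\sum_i\gamma_{n,i}a_{n,i}=\phi_n/u_n$ for all $n$. They form a fixed point with $x_n=\phi_n/u_n$.

**Bottleneck fairness:** With a common dominant resource, $P_i=\{b\ge0:\sum_n b_n\le1\}$. Definition 2 then reduces to (1).

**Sharing incentive:** We have $(\phi_n/x_n)\sum_i\gamma_{n,i}\le\sum_iV_i=\Phi$.

**Envy freeness:** Let $n,m\in\mathcal N_i$ with $b_m>0$. Put
$$\xi=\min_{r:\,d_{n,r}>0}\frac{\gamma_{m,i}d_{m,r}}{\gamma_{n,i}d_{n,r}}\le1.$$
Replacing $b_m$ by an extra share $\xi b_m$ for $n$ stays in $P_i$. So $\xi w_{n,i}^q\le w_{m,i}^q$, and hence $\xi w_{n,i}\le w_{m,i}$. The resources of $m$ give $n$ the local share $\xi a_{m,i}$, and $w_{n,i}\xi a_{m,i}\le v_{m,i}$. Summing over the servers eligible for $n$ gives EF.

**Pareto loss:** For any $b\in P_i$, Hölder's inequality gives
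$$\sum_n b_nw_{n,i}\le V_i\Big(\sum_n b_n\Big)^{1-1/q}\le M^{1-1/q}V_i.$$
Thus $\sum_n\phi_ny_n/x_n\le M^{1-1/q}\Phi$ for every feasible $y$.

**Incentive ratio:** Normalize the report of $p$ as in Appendix C, and put $\rho_n=x'_n/x_n$. Let $\eta$ be the fraction of $x'_p$ placed on truly eligible servers, so that the gain is $R=\eta\rho_p$. Put $\rho_{n,i}=\rho_n$, except that $\rho_{p,i}=0$ when $p\notin\mathcal N_i$. If $V_i,V'_i>0$ and $\pi_i=V_i/V'_i$, then
$$\sum_n\frac{v'_{n,i}}{V'_i}\,\rho_{n,i}^q\le\pi_i^q,\qquad\sum_{n\ne p}\frac{v_{n,i}}{V_i}\,\rho_n^{-q}\le\pi_i^{-q}.\tag{10}$$
For the first inequality, use $b'$ in the true program (2), replacing $b'_p$ by $b'_p\gamma'_{p,i}/\gamma_{p,i}$, or deleting it if $p\notin\mathcal N_i$. Here $(\gamma'_{p,i}/\gamma_{p,i})^q\le\gamma'_{p,i}/\gamma_{p,i}$. For the second, use $b$ without user $p$ in the reported program.

Define
$$F(\rho)=\frac{\rho^q-1}{(\rho^q+q)^{1-1/q}},\qquad E(\rho)=\frac{F(\rho)}{\rho}.$$
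With $z=\rho^q$ and $y=\rho^{-q}$,
$$F=(z+q)^{1/q}-(q+1)(z+q)^{1/q-1},$$
$$E=\frac{1-y}{(1+qy)^{1-1/q}}=\frac{(q+1)(1+qy)^{1/q-1}-(1+qy)^{1/q}}{q}.$$
So $F$ is increasing and concave in $z$. Likewise $E$ is decreasing and convex in $y$, with value 1 at $y=0$. Jensen's inequality and (10) give
$$\sum_n v'_{n,i}F(\rho_{n,i})\le V'_iF(\pi_i)=V_iE(\pi_i)\le v_{p,i}+\sum_{n\ne p}v_{n,i}E(\rho_n).$$
If $V_i=0$ or $V'_i=0$, only $p$ can be present at $i$. The leftmost expression is then at most 0 and the rightmost at least 0, so the inequality between them still holds.

Sum over $i$ and use (9). Since $F(\rho)-E(\rho)=(\rho-1)E(\rho)\ge0$, the terms with $n\ne p$ can be dropped. This leaves $\eta F(\rho_p)+(1-\eta)F(0)\le1$, and therefore
$$R\,E(\rho_p)\le1+q^{1/q-1}\le1+\frac{3}{2q}.$$
Suppose $R>q^{2/q}$. Since $\rho_p\ge R$, we have $\rho_p^{-q}<q^{-2}$, so $E(\rho_p)\ge(1-q^{-2})/(1+1/q)=1-1/q$. For $q\ge5$ this gives
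$$R\le1+\frac{5}{2(q-1)}\le1+\frac{2\ln q}{q}\le q^{2/q},$$
a contradiction. ∎
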